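\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{d_{\mathsf{e}}}
\newcommand{\dd}{d_{\mathsf{d}}}
\newcommand{\Dn}{D_{\mathsf{d}}^{n}}
\newcommand{\Ds}{D_{\mathsf{d}}^{\star}}
\newcommand{\BR}{\mathsf{BR}_{\mathsf{e}}}
\newcommand{\Qe}{\Q_{\mathsf{e}}}

\begin{document}

\title{Strategic Communication with Decoder Commitment: A Short Achievability Proof and a Counterexample to the Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
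\maketitle

\begin{abstract}
We revisit the decoder commitment theorem of Le Treust and Tomala, for a finite i.i.d.\ source and a discrete memoryless channel. The theorem cannot be proved as stated, because its converse part is false. First, we give a short proof of the achievability part at full strength, without any packing lemma. Second, we prove the converse when the capacity is at least the source entropy and the decoder has at least as many outputs as there are source symbols. Third, we give an example in which the converse fails for every block length and every finite auxiliary alphabet. Fourth, we exhibit two channels with equal capacity and different optimal distortions, so that no formula involving the channel only through its capacity can hold in general.
\end{abstract}

\section{Introduction}

In strategic communication, the party that holds the information and the party that acts on it rank the outcomes differently. Game theory classifies these problems according to who can commit: nobody in the cheap talk of Crawford and Sobel \cite{CS82}, the sender in the persuasion model of Kamenica and Gentzkow \cite{KG11}, and the receiver in mechanism design. In the last case, Jackson and Sonnenschein \cite{JS07} discipline the sender by imposing a quota on a long sequence of reports.

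In information theory, receiver commitment appears as Lapidoth's mismatched rate-distortion problem \cite{Lap97}. Le Treust and Tomala \cite{LT20} add a noisy channel. Their main result, \cite[Theorem 3]{LT20}, asserts that a single-letter quantity $\Ds$ is asymptotically achievable, and that it is a lower bound at every block length. The achievability proofs that we know, in \cite{Lap97}, \cite[Ch.~4]{SGSM20}, \cite{KS22} for noiseless links and in \cite{LT20} for noisy channels, share one plan. They determine which joint types occur between the source and a random codebook, locate the encoder's choice among them, and conclude by a continuity argument.

For noiseless links, Lapidoth already shows that his bound is not tight, by using two parallel binary sources that the encoder weights unequally \cite{Lap97}, see also \cite[Sec.~4.4]{SGSM20}. Our counterexample adapts this idea to the model of \cite{LT20}. A later preprint of Le Treust and Tomala \cite{LT25} proposes a different formula for Lapidoth's problem, based on time sharing. We neither use nor assess it.

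In this paper, we prove the achievability part of \cite[Theorem 3]{LT20} without describing the encoder's choice. A quota fixes the distribution of the decoded symbols, and data processing enforces the information constraint against every encoding strategy. It then suffices to build one cooperative code. This removes the packing lemma, the covering of the simplex and the appeal to Berge's theorem in \cite[App.~A--C]{LT20}. We also prove the converse part in a high-capacity regime, refute it in general, and show that capacity does not determine the optimal distortion.

\section{System model}

The alphabets $\mc{U}$, $\mc{X}$, $\mc{Y}$, $\mc{V}$ are finite, $\Delta(\mc{X})$ is the set of distributions on $\mc{X}$, and logarithms are natural. The source $U^n$ is i.i.d.\ with distribution $\PP_U$. The channel $\mc{T}_{Y|X}$ is memoryless, with capacity $C=\max_{\PP_X}I(X;Y)$. The index $T$ is uniform on $\{1,\ldots,n\}$ and independent of all the sequences.

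\begin{definition}
Strategies of the encoder and of the decoder are maps $\sigma:\mc{U}^n\to\Delta(\mc{X}^n)$ and $\tau:\mc{Y}^n\to\Delta(\mc{V}^n)$. With the channel, they generate a Markov chain $U^n\to X^n\to Y^n\to V^n$. Given $\de,\dd:\mc{U}\times\mc{V}\to\mathbb{R}$, the long-run distortions are
\begin{align*}
\de^{\,n}(\sigma,\tau)&=\E[\de(U_T,V_T)],\\
\dd^{\,n}(\sigma,\tau)&=\E[\dd(U_T,V_T)].
\end{align*}
\end{definition}

\section{Mechanism design: decoder commitment}

The decoder announces $\tau$. The encoder then minimizes its own distortion, and ties are resolved against the decoder.

\begin{definition}
For $n\geq1$, let
\begin{align}
\BR(\tau)&=\argmin_{\sigma}\;\de^{\,n}(\sigma,\tau),\\
\Dn&=\inf_{\tau}\max_{\sigma\in\BR(\tau)}\dd^{\,n}(\sigma,\tau).
\end{align}
\end{definition}

\begin{definition}
Let $\mc{W}$ be a finite set and $\PP_{WV}=\PP_W\PP_{V|W}$, where $\PP_{V|W}$ is defined on all of $\mc{W}$. For $\QQ\in\Delta(\mc{U}\times\mc{W})$, we write $I(\QQ)$ for the mutual information, and $\de(\QQ)$, $\dd(\QQ)$ for the expected distortions under $\QQ\,\PP_{V|W}$. Let
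\begin{align}
\Q(\PP_W)&=\{\QQ:\QQ_U=\PP_U,\ \QQ_W=\PP_W,\nonumber\\
&\hspace{3.2cm} I(\QQ)\leq C\},\\
\Qe(\PP_{WV})&=\argmin_{\QQ\in\Q(\PP_W)}\de(\QQ),\\
\Ds(\mc{W})&=\inf_{\PP_{WV}}\max_{\QQ\in\Qe(\PP_{WV})}\dd(\QQ).
\end{align}
The value $\Ds$ of \cite{LT20} is $\Ds(\mc{W})$ for $|\mc{W}|=\min(|\mc{U}|+1,|\mc{V}|)$.
\end{definition}

The two assertions of \cite[Theorem 3]{LT20} are
\begin{align}
\forall n\geq1,\quad&\Dn\geq\Ds,\label{eq:conv}\\
\forall\varepsilon>0,\ \exists\bar n,\ \forall n\geq\bar n,\quad&\Dn\leq\Ds+\varepsilon.\label{eq:ach}
\end{align}
The second one is always true.

\begin{theorem}[Achievability]\label{th:ach}
For every finite $\mc{W}$ and every $\varepsilon>0$, we have $\Dn\leq\Ds(\mc{W})+\varepsilon$ for all large enough $n$. In particular, \eqref{eq:ach} holds.
\end{theorem}

The proof is in App.~\ref{app:ach}. The only coding result that it quotes is Shannon's channel coding theorem.

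\begin{proposition}[Converse at high capacity]\label{prop:conv}
If $C\geq H(U)$ and $|\mc{W}|\geq|\mc{U}|$, then $\Dn\geq\Ds(\mc{W})$ for all $n\geq1$. In particular, \eqref{eq:conv} holds when $C\geq H(U)$ and $|\mc{V}|\geq|\mc{U}|$.
\end{proposition}

The proof, in App.~\ref{app:conv}, is the cyclical monotonicity argument of mechanism design, see \cite{Roc87} and, for quotas, \cite{BK23}.

\section{Counterexample: failure of the converse}

In the following example, both players want the decoder to guess a sign, but the encoder cares mostly about a few marked positions. Weights of this kind are called distortion side information in \cite{MWZ08}. For $x\in[-1,1]$, let
\begin{align*}
\phi(x)=\tfrac{1+x}{2}\ln(1+x)+\tfrac{1-x}{2}\ln(1-x).
\end{align*}

\begin{definition}\label{def:ex}
Let $\alpha=1/100$, and let $\rho\in(0,1)$ solve $\phi(\rho)=\frac12\ln2$. The source is $U=(S,B)$, where $S$ is uniform on $\{-1,1\}$ and $B$ is an independent Bernoulli variable of mean $\alpha$. We take $\mc{X}=\mc{Y}=\mc{V}=\{-1,1\}$ and
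\begin{align}
\dd(u,v)=-sv,\qquad\de(u,v)=-(b+\alpha^2)sv.
\end{align}
The channel flips its input with probability $(1-\rho)/2$, so that $C=\phi(\rho)=\frac12\ln2$.
\end{definition}

Since $\phi(3/4)<0.32<C<0.36<\phi(4/5)$, we have $3/4<\rho<4/5$.

\begin{theorem}[Counterexample]\label{th:cex}
In the setting of Definition~\ref{def:ex}, there exists $\eta>0$ such that, for all $n\geq1$ and all finite $\mc{W}$,
\begin{align}
\Dn=-\rho\qquad\text{and}\qquad\Ds(\mc{W})\geq-\rho+\eta.
\end{align}
In particular, \eqref{eq:conv} is false.
\end{theorem}

The proof is in App.~\ref{app:cex}. In \cite{LT20}, the converse is justified only by the identification of an auxiliary variable. Such an identification can show that a block strategy induces an element of $\Q(\PP_W)$. It does not place this element in $\Qe(\PP_{WV})$, because the competing elements of $\Q(\PP_W)$ may be out of reach against the given $\tau$. In the example, the single-letter encoder can move the noise away from the marked positions. The actual encoder cannot do so when the decoder plays $V^n=Y^n$.

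\begin{remark}
The example also contradicts \cite[Theorem 4]{LT20}, which asserts that the distortions of every Nash equilibrium arise from some $\PP_{WV}$ and $\QQ\in\Qe(\PP_{WV})$. The strategies $X^n=S^n$ and $V^n=Y^n$ form a Nash equilibrium with decoder distortion $-\rho$, whereas App.~\ref{app:cex} shows that $\dd(\QQ)\geq-\rho+\eta$ for every such $\QQ$.
\end{remark}

\begin{theorem}[Capacity does not determine the value]\label{th:sep}
Let each source symbol be a pair of independent copies of the source of Definition~\ref{def:ex}. Let $\mc{V}=\{-1,1\}^2$, and average each distortion over the two components. The following channels both have capacity $\ln2$.
\begin{enumerate}
\item For two independent copies of the channel of Definition~\ref{def:ex}, $\Dn=-\rho$ for all $n\geq1$.
\item For the noiseless binary channel, $\inf_{n\geq1}\Dn>-\rho$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:sep}. Hence \eqref{eq:conv} and \eqref{eq:ach} cannot both be restored by replacing $\Ds$ with another function of $(\PP_U,\de,\dd,C)$, even a multi-letter one. Uncoded binary transmission is also known to beat separate coding under a perception constraint, see \cite{TCN25}.

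\appendices

\section{Preliminary results}

We use the channel coding theorem \cite[Theorem 7.7.1]{CT06} in the following form. If $0<R<C$, then any set of at most $\lceil e^{nR}\rceil$ messages can be sent in $n$ channel uses with maximal error probability at most $\varepsilon_n$, where $\varepsilon_n\to0$. The next lemma is the usual step in Shannon's converse.

\begin{lemma}\label{lem:dp}
For every i.i.d.\ sequence $U^n$ and every finite random variable $M$, with $T$ independent of $(U^n,M)$,
\begin{align}
I(U_T;M,T)=\frac1n\sum_{t=1}^nI(U_t;M)\leq\frac1nI(U^n;M).\label{eq:dp}
\end{align}
Consequently, if $W^n$ is generated from $Y^n$, then $I(U_T;W_T)\leq C$ for every encoding strategy.
\end{lemma}

\begin{IEEEproof}
The equality holds because $U_T$ is independent of $T$. The inequality follows from $H(U^n)=\sum_tH(U_t)$ and $H(U^n|M)\leq\sum_tH(U_t|M)$. For the last claim, take $M=W^n$ and use $I(U^n;W^n)\leq I(X^n;Y^n)\leq nC$.
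\end{IEEEproof}

\section{Achievability proof of Theorem \ref{th:ach}}\label{app:ach}

Let $D=\Ds(\mc{W})+\varepsilon$. Choose $\PP_{WV}$ such that $\dd(\QQ)<D$ on $\Qe(\PP_{WV})$, and let $a$ be the minimum of $\de(\QQ)$ over $\Q(\PP_W)$.

\emph{Step 1: the tolerance.} As $\delta\downarrow0$, the compact sets
\begin{align*}
K_\delta=\{\QQ:\ &\QQ_U=\PP_U,\quad I(\QQ)\leq C,\\
&\|\QQ_W-\PP_W\|_1\leq\delta,\quad\de(\QQ)\leq a+2\delta\}
\end{align*}
decrease to $\Qe(\PP_{WV})$. The nested compact sets $K_\delta\cap\{\dd(\QQ)\geq D\}$ thus have empty intersection, so one of them is empty. We fix $\delta>0$ such that $\dd(\QQ)<D$ on $K_\delta$.

\emph{Step 2: the quota.} Call $w^n$ \emph{admissible} if its empirical distribution is within $\delta$ of $\PP_W$ in $\ell_1$ norm. Consider any decoder $\tau$ that maps $Y^n$ to an admissible word $W^n$, and then draws each $V_t$ from $\PP_{V|W}(\cdot|W_t)$. Let $\QQ^\sigma$ be the distribution of $(U_T,W_T)$ under $(\sigma,\tau)$. The long-run distortions are $\de(\QQ^\sigma)$ and $\dd(\QQ^\sigma)$.

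For \emph{every} $\sigma$, the distribution $\QQ^\sigma$ meets the first three conditions of $K_\delta$. The first is clear, the second is Lemma~\ref{lem:dp}, and the third holds because $\QQ^\sigma_W$ is the expected empirical distribution of $W^n$. Suppose that one strategy $\sigma_0$ satisfies
\begin{align}
\de^{\,n}(\sigma_0,\tau)\leq a+2\delta.\label{eq:one}
\end{align}
Then so does every best response $\sigma$. Hence $\QQ^\sigma\in K_\delta$ for all $\sigma\in\BR(\tau)$, and $\Dn\leq D$.

\emph{Step 3: one cooperative code.} It remains to obtain \eqref{eq:one} for all large $n$. No incentives are involved, and we write out Shannon's covering argument.

If $C=0$, then $\Q(\PP_W)=\{\PP_U\otimes\PP_W\}$. It suffices to let $W^n$ be a fixed word whose empirical distribution tends to $\PP_W$.

If $C>0$, we mix an element of $\Qe(\PP_{WV})$ with a small weight of $\PP_U\otimes\PP_W$. Since $I$ is convex on $\Q(\PP_W)$, this gives $\QQ\in\Q(\PP_W)$ and rates $r,R$ with
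\begin{align*}
\de(\QQ)<a+\delta,\qquad I(\QQ)<r<R<C.
\end{align*}
Say that $w^n$ is \emph{good} for $u^n$ if it is admissible, the empirical distribution $Q$ of $(u^n,w^n)$ satisfies $\de(Q)\leq a+\delta$, and
\begin{align}
\QQ^{\otimes n}(w^n|u^n)\leq e^{nr}\,\PP_W^{\otimes n}(w^n).\label{eq:ratio}
\end{align}
Let $q(u^n)$ be the probability of the good words under $\QQ^{\otimes n}(\cdot|u^n)$. By the law of large numbers, $\E[q(U^n)]\to1$. By \eqref{eq:ratio}, a word drawn from $\PP_W^{\otimes n}$ is good for $u^n$ with probability at least $e^{-nr}q(u^n)$. A list of $\lceil e^{nR}\rceil$ independent such words therefore contains no good word for $U^n$ with probability at most
\begin{align*}
\E\big[\exp\big(-e^{n(R-r)}q(U^n)\big)\big]\longrightarrow0.
\end{align*}
Fix a list that meets this bound, and delete its inadmissible words, which are never good. Using a channel code, $\sigma_0$ sends the index of a good word if there is one, and any index otherwise. The decoder takes for $W^n$ the word with the decoded index. This word is always admissible, and it is good for $U^n$ with probability tending to one. Thus $\de^{\,n}(\sigma_0,\tau)\leq a+\delta+o(1)$, which gives \eqref{eq:one} and proves Theorem~\ref{th:ach}.

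\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Fix $\tau$ and $\sigma\in\BR(\tau)$. Identify $\mc{U}$ with a subset of $\mc{W}$, and let $\PP_{WV}$ be the distribution of $(U_T,V_T)$. For $\QQ\in\Q(\PP_W)$, let $\sigma_\QQ$ pass $U^n$ through the memoryless channel $\QQ_{W|U}$ and apply $\sigma$ to the output $W^n$. This output has distribution $\PP_U^{\otimes n}$, and given $(W^n,V^n)$, the symbol $U_t$ has distribution $\QQ_{U|W}(\cdot|W_t)$. Hence $(\sigma_\QQ,\tau)$ has distortions $\de(\QQ)$ and $\dd(\QQ)$.

Since $C\geq H(U)$, the coupling $W=U$ belongs to $\Q(\PP_W)$, and it yields $\sigma$ itself. So, for every $\QQ\in\Qe(\PP_{WV})$, the strategy $\sigma_\QQ$ is at least as good as $\sigma$ for the encoder, and belongs to $\BR(\tau)$. Therefore
\begin{align*}
\max_{\sigma'\in\BR(\tau)}\dd^{\,n}(\sigma',\tau)\geq\max_{\QQ\in\Qe(\PP_{WV})}\dd(\QQ)\geq\Ds(\mc{W}).
\end{align*}
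We conclude by taking the infimum over $\tau$.

\section{Proof of Theorem \ref{th:cex}}\label{app:cex}

We first describe the distributions that are nearly optimal for the decoder. We set $\sgn0=1$.

\begin{lemma}\label{lem:rigid}
In the setting of Definition~\ref{def:ex}, let $U\to W\to V$ be a Markov chain with $W$ finite and $I(U;W)\leq\phi(\rho)$. Let $m=\E[S|W]$ and $Z=\sgn m$. Then $\E[SV]\leq\rho$. Along any sequence of such chains, on arbitrary finite alphabets, for which $\E[SV]\to\rho$, we have
\begin{align}
&\E|m-\rho Z|\to0,\qquad\prob(V\neq Z)\to0,\label{eq:rigid}\\
&\E[\de(U,V)]\to-(\alpha+\alpha^2)\rho>-0.81\,\alpha.\label{eq:honest}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $S$ is uniform and independent of $B$,
\begin{align*}
\phi(\rho)&\geq I(S;W)+I(B;S,W)\\
&\geq\E[\phi(|m|)]+I(B;S,V).
\end{align*}
Let $\lambda=\phi'(\rho)>0$. As $\phi''(x)=1/(1-x^2)\geq1$,
\begin{align*}
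\phi(|m|)\geq\phi(\rho)+\lambda(|m|-\rho)+\tfrac12(|m|-\rho)^2.
\end{align*}
The Markov property gives $\E[SV]=\E[mV]=\E|m|-2\beta$, where $\beta=\E[|m|\mathbf{1}_{V\neq Z}]$. Together, these relations yield
\begin{align*}
\lambda(\rho-\E[SV])\geq2\lambda\beta+\tfrac12\E[(|m|-\rho)^2]+I(B;S,V).
\end{align*}
The three terms on the right are nonnegative. So $\E[SV]\leq\rho$, and each term vanishes when $\E[SV]\to\rho$. Now \eqref{eq:rigid} follows from $|m-\rho Z|=\big||m|-\rho\big|$ and $\rho\,\prob(V\neq Z)\leq\beta+\E|m-\rho Z|$. Pinsker's inequality gives $\E[BSV]-\alpha\E[SV]\to0$, which implies \eqref{eq:honest} because $\rho<4/5$.
\end{IEEEproof}

We also need a coupling. Given a uniform sign $S'$ and $\mu\in[-1,1]$, use an independent coin to set
\begin{align}
Z'=\begin{cases}\sgn\mu&\text{with probability }|\mu|,\\S'&\text{otherwise.}\end{cases}\label{eq:couple}
\end{align}
Then $\E[Z']=\mu$ and $\E[S'Z']=1-|\mu|$.

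\emph{The value $\Dn$.} If the decoder plays $V^n=Y^n$, then an encoder that observes $u^n$ and sends $x^n$ incurs the expected distortion $-\frac{\rho}{n}\sum_t(b_t+\alpha^2)s_tx_t$. Its unique best response is $x^n=s^n$, so $\Dn\leq-\rho$. Lemmas~\ref{lem:dp} and~\ref{lem:rigid}, with $W=V$, give $\Dn\geq-\rho$.

\emph{The value $\Ds(\mc{W})$.} We claim that, for some $\eta>0$, we have $\dd(\QQ)\geq-\rho+\eta$ for all finite $\mc{W}$, all $\PP_{WV}$ and all $\QQ\in\Qe(\PP_{WV})$. Otherwise, $\E[SV]\to\rho$ along a sequence of such triples, and \eqref{eq:rigid}, \eqref{eq:honest} hold. Since $\E[m]=0$, we obtain $\E[Z]\to0$.

We keep $(W,V)$ and construct another source variable $\tilde U=(\tilde S,\tilde B)$. Let $\tilde B$ be an independent Bernoulli variable of mean $\alpha$. If $\tilde B=0$, let $\tilde S$ be an independent uniform sign. If $\tilde B=1$, draw $\tilde S$ given $Z$, so that $(\tilde S,Z)$ has the joint distribution \eqref{eq:couple} with $\mu=\E[Z]$. Then $\tilde U$ has distribution $\PP_U$, the chain $\tilde U\to W\to V$ is Markov, and
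\begin{align*}
I(\tilde U;W)=I(\tilde S;W|\tilde B)\leq\alpha\ln2<C.
\end{align*}
Thus the distribution of $(\tilde U,W)$ belongs to $\Q(\PP_W)$. Moreover,
\begin{align*}
\E[\de(\tilde U,V)]\leq-\alpha\big(1-|\E[Z]|-2\prob(V\neq Z)\big)+\alpha^2,
\end{align*}
and the right side tends to $-0.99\,\alpha$. By \eqref{eq:honest}, this contradicts $\QQ\in\Qe(\PP_{WV})$ and proves Theorem~\ref{th:cex}.

\section{Proof of Theorem \ref{th:sep}}\label{app:sep}

We view a block of $k$ pairs as $n=2k$ symbols of the source of Definition~\ref{def:ex}. The first assertion is then contained in Theorem~\ref{th:cex}.

Over the noiseless channel, the decoder receives a $k$-bit message $M$ chosen by the encoder. By \eqref{eq:dp}, the variable $W=(M,T)$ satisfies $I(U_T;W)\leq\frac12\ln2$. So Lemma~\ref{lem:rigid} applies to $U_T\to W\to V_T$, with $m=m_T$ and $Z=Z_T$, where $m_t=\E[S_t|M]$ and $Z_t=\sgn m_t$.

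Suppose that the second assertion fails. Then $\E[S_TV_T]\to\rho$ along a sequence of triples $(n,\tau,\sigma)$ with $\sigma\in\BR(\tau)$, and \eqref{eq:rigid}, \eqref{eq:honest} hold. All limits below refer to this sequence. We construct a profitable deviation.

\emph{Step 1: a sparse sample of $Z^n$ is hard to predict.} Let $A^n$ be i.i.d.\ Bernoulli of mean $\alpha$, independent of $(U^n,M,V^n)$. Set
\begin{align*}
F_t=A_tZ_t,\quad\mu_t=\E[Z_t|F^{t-1}],\quad\nu_t=\E[S_t|F^{t-1}].
\end{align*}
From $\phi(x)\geq x^2/2$, then \eqref{eq:dp}, and then the independence of $A^n$ and $S^n$, we get
\begin{align*}
\tfrac12\E[\nu_T^2]&\leq\frac1n\sum_tI(S_t;F^{t-1})\leq\frac1nI(S^n;F^n)\\
&\leq\frac1nH(F^n|A^n)\leq\alpha\ln2.
\end{align*}
Hence $\E|\nu_T|\leq\sqrt{2\alpha\ln2}<0.12$. As $F^{t-1}$ is a function of $(M,A^n)$, we have $\nu_t=\E[m_t|F^{t-1}]$, and so $\rho\,\E|\mu_T|\leq\E|\nu_T|+\E|m_T-\rho Z_T|$. With \eqref{eq:rigid} and $\rho>3/4$, this gives
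\begin{align}
\E|\mu_T|\leq0.16+o(1).\label{eq:mu}
\end{align}

\emph{Step 2: the deviation.} We use a sequential coupling, in the manner of Marton \cite{Mar86}. Tildes denote the variables of the deviation. Given its source $(\tilde S^n,\tilde B^n)$, the encoder generates $\tilde F_1,\ldots,\tilde F_n$ in turn. If $\tilde B_t=0$, it sets $\tilde F_t=0$. If $\tilde B_t=1$, it draws $\tilde F_t$ by \eqref{eq:couple}, with $S'=\tilde S_t$ and $\mu=\mu_t(\tilde F^{t-1})$.

Given their respective pasts, both $F_t$ and $\tilde F_t$ equal zero with probability $1-\alpha$, and are otherwise signs of mean $\mu_t$. Thus $\tilde F^n$ has the distribution of $F^n$, and
\begin{align}
\E[\tilde S_t\tilde F_t]=\alpha(1-\E|\mu_t|).\label{eq:match}
\end{align}
The encoder now sends a message $\tilde M$ drawn from the conditional distribution of $M$ given $F^n=\tilde F^n$. The channel being noiseless, $(\tilde F^n,\tilde M,\tilde V^n)$ has the distribution of $(F^n,M,V^n)$. Since $\tilde B_t=|\tilde F_t|$ and $A_t=|F_t|$,
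\begin{align}
\E|\tilde B_t\tilde V_t-\tilde F_t|=2\alpha\,\prob(V_t\neq Z_t).\label{eq:close}
\end{align}
By \eqref{eq:match} and \eqref{eq:close}, the encoder's distortion is at most
\begin{align*}
-\alpha\big(1-\E|\mu_T|-2\prob(V_T\neq Z_T)\big)+\alpha^2.
\end{align*}
By \eqref{eq:rigid} and \eqref{eq:mu}, this is at most $-0.83\,\alpha+o(1)$. In view of \eqref{eq:honest}, the deviation is eventually strictly better than $\sigma$. This contradiction proves Theorem~\ref{th:sep}.

\begin{thebibliography}{99}

\bibitem{CS82}
V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, no.~6, pp.~1431--1451, 1982.

\bibitem{KG11}
E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, pp.~2590--2615, 2011.

\bibitem{JS07}
M.~O. Jackson and H.~F. Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol.~75, pp.~241--257, 2007.

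\bibitem{Lap97}
A.~Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~38--47, 1997.

\bibitem{LT20}
M.~Le~Treust and T.~Tomala, ``Point-to-point strategic communication,'' arXiv:2010.12480, 2020.

\bibitem{SGSM20}
J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~17, no.~2--3, pp.~149--401, 2020.

\bibitem{KS22}
M.~Kanabar and J.~Scarlett, ``Mismatched rate-distortion theory: Ensembles, bounds, and general alphabets,'' arXiv:2203.15193, 2022.

\bibitem{LT25}
M.~Le~Treust and T.~Tomala, ``Single-letter characterization of the mismatched distortion-rate function,'' arXiv:2501.14081, 2025.

\bibitem{Roc87}
J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol.~16, pp.~191--200, 1987.

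\bibitem{BK23}
I.~Ball and D.~Kattwinkel, ``Quota mechanisms: Finite-sample optimality and robustness,'' preprint, 2023.

\bibitem{MWZ08}
E.~Martinian, G.~W. Wornell, and R.~Zamir, ``Source coding with distortion side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008.

\bibitem{TCN25}
C.~Tian, J.~Chen, and K.~Narayanan, ``Source-channel separation theorems for distortion perception coding,'' arXiv:2501.17706, 2025.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Mar86}
K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\end{thebibliography}

\end{document}
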